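# High-Dimensional Density Shaping of Gaussian Scale Mixtures with Application to Source Separation and Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of $n$ hyperbolic tangent units is trained on $N$ samples by maximizing its output entropy (the Infomax criterion). Baram and Roth proved that the training is consistent for $n=1$. We treat every $n$, including the range in which the $n^2$ weights far outnumber the samples. The inputs are linear mixtures of Gaussian sources with random scales. The scales have bounded fourth moments and are pairwise distinguishable, but they may be dependent.

If the squared scales are at most $L$ with high probability, then $N\ge CLn$ samples make the empirical maximizer unique up to row order and signs, with operator-norm error $O(\sqrt{Ln/N})$. Gradient ascent with a singular value safeguard converges to it at a dimension-free geometric rate, from any start within a fixed operator-norm distance of the optimal weights. Without a bound on the scales, $N\ge Cn$ samples give squared Frobenius error $O(n^2/N)$. For logistic sources this order is minimax optimal, and the Kullback–Leibler error is $(1+o(1))n^2/(2N)$ in probability whenever $n\to\infty$ and $N\gg n\log n$.

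## 1 Introduction

Maximizing the output entropy of a sigmoidal layer is a standard way to estimate a density and to separate mixed signals. The method was proposed by Baram and Roth [1] and by Bell and Sejnowski [2], and it is a form of maximum likelihood estimation [3]. The convergence theorem of [1] concerns a single weight. Assuming bounded iterates and several regularity conditions, it states that the trained weight tends in probability to the optimal one. It gives no rate.

For vector inputs the objective is not concave and can have spurious maxima [7]. Known results include local stability of the population optimum ([4], [5]), monotone training algorithms [6], and fixed-dimension asymptotics for related estimators ([8], [9]). General results on nonconvex empirical risks [10] require more samples than parameters, which here means $N\gtrsim n^2$.

The closest work in growing dimension is that of Auddy and Yuan [11]. They consider independent sources with $8+\epsilon$ moments and kurtosis bounded away from zero, and show that the minimax error of the unmixing directions is $\sqrt{n/N}$. They attain it for $N\gtrsim n$ with an estimator built on an exponentially large net, and for $N\gtrsim n^2$ with an iterative algorithm. They also show that maximizing the sample kurtosis fails when $N\ll n^2$. Nearly linear sample sizes are known when the sources have exact zeros [12], and linear sample complexity has been studied for data from several environments [13].

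In this work we show that the entropy criterion itself has no $n^2$ barrier for Gaussian scale mixtures. We prove uniqueness of its global maximizer, an operator-norm error bound, geometric convergence of the training from a warm start, and a first-order expansion of the error. These hold with $O(n)$ samples for bounded scales and $O(n\log n)$ samples for logistic sources. To our knowledge, none was previously available for this criterion with $N\ll n^2$. Our sources are more restricted in shape than those of [11], but they may be dependent and need only four moments.

The difficulty is that the Frobenius error, of order $n/\sqrt N$, is large when $N\ll n^2$. It does not even keep the weight matrix away from singularity. We control the operator norm by combining Gaussian concentration with sign symmetry along an auxiliary training run, and then prove global optimality with an ellipsoid built from the limit of that run.

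Several ingredients have precedents. Superadditivity and Hadamard's inequality were used to construct separating criteria by Pham [14], and concavity in the squared variable underlies the notion of super-Gaussianity in [15]. Lemma 1 is a quantitative form of those ideas. Certificates built from a candidate optimum appear in [16]. Control of a second norm along a gradient trajectory appears in [17], where it is obtained by leaving samples out.

## 2 Density Shaping of Scale Mixtures

As in the convergence analysis of [1], the thresholds are zero. The sigmoid is $G(u)=\frac12(1+\tanh u)$, with derivative $g(u)=\frac12\cosh^{-2}u$. Put
$$\rho(u)=2\log\cosh u,\qquad \psi(u)=\rho'(u)=2\tanh u .$$
Then $|\psi|\le2$, $0<\psi'\le2$ and $|\psi''|\le 2$. We apply $\psi$ to vectors and matrices entrywise.

A matrix $W$ with rows $w_i^T$ defines the density $p_W(x)=|\det W|\prod_i g(w_i^Tx)$. Up to an additive constant, the training criterion is
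$$Q_N(W)=\log|\det W|-\frac1N\sum_{m=1}^N\sum_{i=1}^n\rho(w_i^Tx_m),\qquad Q=EQ_N. \tag{1}$$
Both functions are unchanged when $W$ is replaced by $PW$, where $P$ is a signed permutation matrix. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $X\cdot X'=\operatorname{tr}X^TX'$.

The inputs have the form
$$x_m=As_m,\qquad s_{mj}=\sigma_{mj}z_{mj}, \tag{2}$$
where $A$ is any nonsingular matrix and the $z_{mj}$ are independent standard normal variables. The scale vectors $\sigma_m\in[0,\infty)^n$ are independent of each other and of the $z_{mj}$. The coordinates of one scale vector may be dependent, and its law may vary with $m$ or be deterministic.

Let $\langle\cdot\rangle$ denote expectation followed by averaging over $m$. We normalize $\langle\sigma_j^2\rangle=1$ and impose two conditions:

1. $\langle\sigma_j^4\rangle\le K$ for every $j$.
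2. $\langle|\sigma_i^2-\sigma_j^2|\rangle\ge\gamma>0$ for all $i\ne j$.

The second is a quantitative version of the condition of non-proportional variances in [18]. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $\gamma$ and may change from line to line.

Let $\lambda_j>0$ be the unique solution of $\langle\lambda_js_j\psi(\lambda_js_j)\rangle=1$, and put
$$W_*=\operatorname{diag}(\lambda_j)A^{-1},\qquad y_m=W_*x_m .$$
We have $2|u|-1\le u\psi(u)\le2u^2$, and Hölder's inequality gives $\langle\sigma_j\rangle\ge K^{-1/2}$. Hence $2^{-1/2}\le\lambda_j\le(\pi K/2)^{1/2}$. Write $v_j=\lambda_j^2\sigma_j^2$. For every unit vector $u$,
$$\langle(u^Ty)^4\rangle=3\Big\langle\Big(\sum_ju_j^2v_j\Big)^2\Big\rangle\le C. \tag{3}$$

Replacing $x$ by $y$ and $W$ by $WW_*^{-1}$ only adds a constant to (1), and it commutes with the algorithm defined below. **In the proofs of the lemmas and theorems we therefore take $W_*=I$.**

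Define $F(w)=\langle\rho(w^Ty)\rangle$. This function is convex and even in each coordinate, with $F(0)=0$ and $\nabla F(e_j)=e_j$. In particular $0\le F(e_j)\le1$. By (3), $F$ and $\nabla^2F$ are $C$-Lipschitz. Put
$$M_j=e^{2F(e_j)}\in[1,e^2],\qquad M=\operatorname{diag}(M_j),\qquad J(w)=F(w)-\tfrac12\log w^TMw .$$
Let $d(w)$ be the distance from $w$ to the set $\{\pm e_1,\dots,\pm e_n\}$.

**Lemma 1** For all $w\neq0$, $\;J(w)\ge c\min\{1,d(w)^2\}$.

**Proof** Let $\varphi(\tau)=E\rho(\sqrt\tau z)$ with $z$ standard normal. Then $\varphi''(\tau)=\frac14E\psi'''(\sqrt\tau z)$ is continuous and $\varphi''(0)=-1$. For $\tau>0$, integration by parts gives
$$\varphi''(\tau)=\frac{E[z\psi''(\sqrt\tau z)]}{4\sqrt\tau}<0 .$$
Moreover $F(w)=\langle\varphi(\sum_jw_j^2v_j)\rangle$.

Fix $w$ and put $\theta=w^TMw$, $t_j=(\theta/M_j)^{1/2}$ and $p_j=w_j^2/t_j^2$. Then $p$ is a probability vector. The function
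$$f(q)=\Big\langle\varphi\Big(\sum_jq_jt_j^2v_j\Big)\Big\rangle-\sum_jq_jF(t_je_j)$$
is concave on the probability simplex and vanishes at its vertices, so it is nonnegative. Convexity gives $F(te_j)\ge F(e_j)+t-1$, and $\frac12\log\theta=\log t_j+F(e_j)$. Therefore
$$J(w)\ge f(p)+\sum_jp_j(t_j-1-\log t_j). \tag{4}$$
If $\theta\le1/4$ or $\theta\ge4e^2$, then no $t_j$ lies in $(1/2,2)$, and $J(w)\ge c$. We may thus assume $1/4\le\theta\le4e^2$, so that $c\le t_j\le C$.

For $i\ne j$ write $a=t_i^2v_i=\alpha\sigma_i^2$ and $b=t_j^2v_j=\alpha'\sigma_j^2$. The average $\langle|a-b|\rangle$ is at least $|\alpha-\alpha'|$ and at least $\alpha\gamma-|\alpha-\alpha'|$. It is therefore at least $\alpha\gamma/2\ge c$. Since $\langle(a+b)^2\rangle\le C$, there is a constant $R$ with $\langle|a-b|1_{\{a+b\le R\}}\rangle\ge c$. Strong concavity of $\varphi$ on $[0,R]$ now gives
$$f\Big(\frac{e_i+e_j}2\Big)=\Big\langle\varphi\Big(\frac{a+b}2\Big)-\frac{\varphi(a)+\varphi(b)}2\Big\rangle\ge c\,\big\langle(a-b)^21_{\{a+b\le R\}}\big\rangle\ge c .$$

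Let $p_j$ be the largest coordinate of $p$. If $p_j\le1/2$, then $p$ is a convex combination of these midpoints, because they are the vertices of the part of the simplex where all coordinates are at most $1/2$. If $p_j>1/2$, then
$$p=(2p_j-1)e_j+\sum_{l\ne j}2p_l\,\frac{e_j+e_l}2 .$$
In both cases $f(p)\ge c(1-p_j)$. By (4), $J(w)\ge c[1-p_j+p_j(t_j-1)^2]$. This proves the lemma, since
$$d(w)^2\le(t_j\sqrt{p_j}-1)^2+\theta(1-p_j)\le2p_j(t_j-1)^2+(2+\theta)(1-p_j).\qquad\blacksquare$$

We record two consequences. First, let $\Gamma(W)$ be the matrix $WMW^T$ rescaled to have unit diagonal. Then
$$Q(I)-Q(W)=\sum_iJ(w_i)-\tfrac12\log\det\Gamma(W). \tag{5}$$
Hadamard's inequality gives $\det\Gamma\le1$. So in the original coordinates, the maximizers of $Q$ are exactly the matrices $PW_*$.

Second, $J(e_i)=0$, so Lemma 1 gives $\nabla^2J(e_i)\succeq cI$. The matrix $\nabla^2F(e_i)$ is diagonal, with entries $a_{ij}=\langle\psi'(y_i)y_j^2\rangle$. It follows that $a_{ij}\ge M_j/M_i+c$ for $i\ne j$. The negative Hessian of $Q$ at $I$ is the operator
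$$(\mathcal HX)_{ij}=a_{ij}X_{ij}+X_{ji},$$
familiar from [4]. Completing the square for each pair $i<j$ gives
$$c\|X\|_F^2\le X\cdot\mathcal HX\le C\|X\|_F^2. \tag{6}$$

### Training Algorithm

Given an initial matrix $W_0$, we apply the gradient rule of [1] to the inputs $\tilde x_m=W_0x_m$:
$$V_0=I,\qquad V_{k+1}=\Pi\Big(V_k+\mu\Big[V_k^{-T}-\frac1N\sum_m\psi(V_k\tilde x_m)\tilde x_m^T\Big]\Big),\qquad W_k=V_kW_0. \tag{7}$$
Here $\Pi$ is the Frobenius projection onto $\{V:\|V-I\|\le3r\}$. It clips the singular values of $V-I$ at $3r$. This safeguard takes the place of the assumption of bounded iterates in [1]. One step costs $O(Nn^2+n^3)$ operations.

## 3 Convergence in High Dimension

For $L\ge1$ put
$$\pi_L=\sum_{m=1}^N\Pr\Big(\max_j\sigma_{mj}^2>L\Big).$$
Define also the empirical score and the linearized error,
$$\xi=I-\frac1N\sum_m\psi(y_m)y_m^T,\qquad \Delta=\mathcal H^{-1}\xi .$$

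**Theorem 1** Suppose that the inputs satisfy (2) and conditions 1 and 2. There are positive constants $r,\mu,c_0,C_0$, depending only on $K$ and $\gamma$, with the following property. If
$$L\ge1,\qquad 0<\eta\le c_0,\qquad N\ge C_0Ln/\eta^2,$$
then, with probability at least $1-\pi_L-Ce^{-cN\eta^2/L}$, all of the following hold.

(a) The global maximizers of $Q_N$ are exactly the matrices $P\hat W$, for a single matrix $\hat W$, and
$$\|\hat WW_*^{-1}-I\|\le C\eta .$$

(b) For every $W_0$ with $\|W_0W_*^{-1}-I\|\le r$, which may depend on the data, the iterates (7) satisfy
$$\|(W_k-\hat W)W_*^{-1}\|_F\le2(1-c)^k\,\|(W_0-\hat W)W_*^{-1}\|_F .$$
If also $\|(W_0-\hat W)W_*^{-1}\|_F\le r$, the projection is never active.

(c) The error is linear to first order:
$$\|\hat WW_*^{-1}-I-\Delta\|_F\le C\sqrt\eta\,\|\Delta\|_F,$$
$$\big|Q(W_*)-Q(\hat W)-\tfrac12\Delta\cdot\mathcal H\Delta\big|\le C\sqrt\eta\;\Delta\cdot\mathcal H\Delta .$$

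The choice $\eta=(C_0Ln/N)^{1/2}$ gives error $O(\sqrt{Ln/N})$, with failure probability $\pi_L+Ce^{-cn}$. The algorithm reaches Frobenius distance $\varepsilon$ from $\hat W$, in the coordinates of (b), after $O(\log(2n/\varepsilon))$ steps. No constant depends on $A$.

For fixed $n$ and identically distributed samples, take $L=\sqrt N$ and $\eta=N^{-1/8}$. Condition 1 then gives $\pi_L\to0$. This yields the vector form of the consistency statement of [1].

If only the average accuracy of the rows is required, the factor $L$ can be dropped.

**Theorem 2** Suppose that the inputs satisfy (2) and conditions 1 and 2. Let $0<\delta<1$ and $N\ge Cn/\delta$. With probability at least $1-\delta$, $Q_N$ attains its maximum, and every maximizer $\hat W$ satisfies
$$\min_P\|P\hat WW_*^{-1}-I\|_F^2+Q(W_*)-Q(\hat W)\le\frac{Cn^2}{\delta N}.$$

Both theorems are proved in the appendix. A sample size of order $n$ is necessary, because $Q_N$ is unbounded when $N<n$.

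Part (b) assumes a warm start, and we do not show how to find one. For independent sources, [11] recovers the unmixing directions in polynomial time when $N\gtrsim n^2$. It also gives a low-degree lower bound which suggests that substantially fewer samples do not suffice for that task.

The form (2) is not needed for consistency when $n=1$. Suppose only that the inputs are independent and identically distributed with $0<E|x|<\infty$. The function $t\mapsto\frac1N\sum_my_m\psi(ty_m)$ is increasing, and it equals $1/t$ at $t=\hat w/w_*$. Hence $|w_*/\hat w-1|\le|\xi|$, and $\xi\to0$ almost surely.

### Application to source separation

**Example 1:** For independent sources and identically distributed samples, Jensen's inequality gives $E|\sigma_i^2-\sigma_j^2|\ge E|\sigma_i^2-1|$. Condition 2 therefore holds if all sources but one satisfy $E|\sigma_i^2-1|\ge\gamma$. One source may be Gaussian.

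Bernoulli–Gaussian sources with a fixed activity probability in $(0,1)$ have bounded scales, so Theorem 1 applies with $N\ge Cn$. Student sources with a fixed number of degrees of freedom greater than four satisfy Theorem 2 with $N\ge Cn/\delta$.

The scales may also form an arbitrary process in time, independent of the $z_{mj}$. Conditionally on that process, both theorems apply to every realization that satisfies conditions 1 and 2 after normalization. In this case $Q$ and $W_*$ are defined conditionally.

### Application to density estimation

**Example 2:** Let the samples be drawn independently from the network's own density $p_{W_*}$. The coordinates of $y$ are then independent with the logistic density $g$. Such a variable has the law of $\vartheta z$, where $\vartheta$ is independent of $z$ and has the Kolmogorov distribution [19]. In particular $\Pr(\vartheta>t)\le2e^{-2t^2}$.

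Conditions 1 and 2 hold with absolute constants. For $N\ge n$, the choice $L=C\log(2N)$ gives $\pi_L\le1/N$. Hence Theorem 1 applies when $N\ge Cn\log(2n)$.

**Corollary** In Example 2, if $n\to\infty$ and $N/(n\log n)\to\infty$, then
$$\frac{2N}{n^2}\,\mathrm{KL}(p_{W_*}\,\|\,p_{\hat W})\longrightarrow1\quad\text{in probability}.$$

This is the classical value, half the number of parameters divided by the sample size. Here it holds even when there are far fewer samples than parameters.

**Proof** The divergence equals $Q(W_*)-Q(\hat W)$. Apply Theorem 1(c) with $\eta=(C_0Ln/N)^{1/2}\to0$. It remains to show that $N\Delta\cdot\mathcal H\Delta/n^2\to1$ in probability.

Put $\zeta=I-\psi(y)y^T$. Since $g'=-\psi g$, integration by parts gives
$$E\zeta_{ij}^2=a_{ij},\qquad E\zeta_{ij}\zeta_{ji}=1\quad(i\ne j),\qquad E\zeta_{ii}^2=a_{ii}+1 .$$
All other covariances vanish, by independence and symmetry. Thus $X_m=\mathcal H^{-1/2}\zeta_m$ is centered and has identity covariance in dimension $n^2$. Also $E\|X_m\|_F^4\le Cn^4$ by (6).

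The variable $N^2\Delta\cdot\mathcal H\Delta=\|\sum_mX_m\|_F^2$ has mean $Nn^2$. Its variance is
$$N\operatorname{Var}\|X_1\|_F^2+2N(N-1)n^2=o(N^2n^4).$$
Chebyshev's inequality finishes the proof. $\blacksquare$

The next statement shows that the Frobenius rate of Theorem 2 is optimal. Since $\|X\|\ge\|X\|_F/\sqrt n$, it also shows that the rate in Theorem 1(a) is optimal up to the factor $\sqrt L$.

**Proposition** In Example 2, let $N\ge n$, with $n$ larger than an absolute constant. For every estimator $\tilde W$ there is a $W_*$ such that, with probability at least $1/2$,
$$\min_P\|P\tilde WW_*^{-1}-I\|_F^2\ge cn^2/N .$$

**Proof** Let $k=\lfloor n/2\rfloor$ and $h=(128N)^{-1/2}$. Let $W_B$ be the identity matrix with a $k\times k$ block $B$ placed in its upper right corner. Then $W_BW_{B'}^{-1}=W_{B-B'}$.

At least half of the matrices in $\{\pm h\}^{k\times k}$ have $\|B\|\le Ch\sqrt k\le C$ [20, Section 4.4]. A Hamming ball of radius $k^2/4$ contains at most a fraction $e^{-k^2/8}$ of all these sign matrices. Greedy selection therefore gives at least $\frac12e^{k^2/8}$ matrices of bounded norm with pairwise distances $\|B-B'\|_F\ge hk$.

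Since $\rho''\le2$ and $Ey_j^2=\pi^2/12<1$, Taylor's formula gives
$$N\,\mathrm{KL}(p_{W_B}\|p_{W_{B'}})\le N\|B-B'\|_F^2\le k^2/32 .$$
By Fano's inequality, every rule for identifying $B$ errs with probability at least $1/2$ for some $B$ in the family.

Now suppose that $P\tilde WW_B^{-1}=I+X$ and $P'\tilde WW_{B'}^{-1}=I+X'$. Then $(I+X)W_{B-B'}=PP'^T(I+X')$. The entries of $B-B'$ have modulus at most $1/2$, and those of $PP'^T$ are integers. Consequently
$$hk\le\|W_{B-B'}-PP'^T\|_F\le C\|X\|_F+\|X'\|_F .$$
An error smaller than $chk$ would therefore identify $B$. $\blacksquare$

## 4 Conclusion

For Gaussian scale mixtures satisfying conditions 1 and 2, entropy maximization learns $n^2$ weights from a number of samples proportional to $n$. Uniqueness, operator-norm accuracy and geometric convergence from a warm start cost an additional factor $L$. This factor is constant for bounded scales and logarithmic for logistic sources. We do not know whether it can be removed. The analysis is limited to the hyperbolic tangent with zero thresholds, and it makes no claim about training from an arbitrary start.

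## Appendix: Convergence of the Training Algorithm

We take $W_*=I$. Let $Y$ and $Z$ be the $N\times n$ matrices with entries $y_{mj}$ and $z_{mj}$, and put $F_N(w)=\frac1N\sum_m\rho(w^Ty_m)$. Then
$$\nabla Q_N(W)=W^{-T}-\tfrac1N\psi(YW^T)^TY .$$

Until the end of the proof of Theorem 1, we assume $\eta\le c_0$ and $N\ge C_0Ln/\eta^2$. We also assume $\pi_L\le1$, since otherwise there is nothing to prove. The constants $c_0$ (small) and $C_0$ (large) are chosen after all the others.

Let $\mathcal U$ be a $1/4$-net of the unit sphere with at most $9^n$ points. We use the following standard bounds [20, Section 4.4], in which the maxima are over $\mathcal U$:

- $\|X\|\le\frac43\max_a|Xa|$ for any matrix $X$ with $n$ columns.
- $\|X\|\le2\max_{a,b}a^TXb$ for square $X$.
- $\|X\|\le2\max_a|a^TXa|$ for symmetric $X$.

Let $\Omega$ be the event that $\sigma_{mj}^2\le L$ for all $m$ and $j$. Let $\mathcal E$ be the set of matrices $Y$ for which
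$$\sup_{|w|\le4}\|\nabla^2F_N(w)-\nabla^2F(w)\|\le C_1\sqrt\eta,\qquad \max_i|\partial_iF_N(e_i)-1|\le\eta. \tag{8}$$
The set $\mathcal E$ is invariant under sign changes of the columns of $Y$.

**Lemma 2** For a suitable constant $C_1$, $\;\Pr(\Omega\setminus\mathcal E)\le Ce^{-cN\eta^2/L}$.

**Proof** Let $u$ be a unit vector and let $h$ be a function with $|h(y)|\le2(u^Ty)^2$. We first show that, for $\eta\le\epsilon\le1$,
$$\Pr\Big(\Omega\cap\Big\{\Big|\frac1N\sum_mh(y_m)-\langle h\rangle\Big|>\epsilon\Big\}\Big)\le2e^{-cN\epsilon^2/L}. \tag{9}$$

Put $X_m=h(y_m)1\{\max_j\sigma_{mj}^2\le L\}$. Given $\sigma_m$, the variable $u^Ty_m$ is Gaussian, with variance at most $CL$ when the indicator is one. By (3),
$$\sum_mE|X_m|^k\le k!\,CN(CL)^{k-2}\qquad(k\ge2).$$
Bernstein's inequality [21, Section 2.8] bounds the probability of $|\sum_m(X_m-EX_m)|>N\epsilon/2$ by $2\exp(-cN\epsilon^2/(1+L\epsilon))$. By Cauchy–Schwarz and (3), the truncation changes the averaged mean by at most $C(\pi_L/N)^{1/2}\le\eta/2$. This proves (9).

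Taking $h=y_i\psi(y_i)$ and $\epsilon=\eta$, for each $i$, gives the second part of (8).

For the first part, let $\epsilon=\sqrt\eta$. Choose an $\epsilon^2$-net of the ball $|w|\le4$ that contains $0$ and has at most $(C/\eta)^n$ points. For $w'$ in this net and $u\in\mathcal U$, apply (9) to
$$\psi'(w'^Ty)(u^Ty)^2\qquad\text{and}\qquad h_u(y)=(u^Ty)^2\,1\{(u^Ty)^2>1/\epsilon\}.$$
The total failure probability is at most $(C/\eta)^ne^{-cN\eta/L}\le e^{-cN\eta^2/L}$.

Outside the failure event, the case $w'=0$ gives $\|Y\|\le C\sqrt N$. By (3), both the mean and the sample average of $h_u$ are at most $C\epsilon$. If $|w-w'|\le\epsilon^2$, then
$$|\psi'(w^Ty)-\psi'(w'^Ty)|(u^Ty)^2\le2\epsilon^{-1}|(w-w')^Ty|+2h_u(y).$$
Both the mean and the sample average of the right side are at most $C\epsilon$. The net bound for symmetric matrices now gives (8). $\blacksquare$

The functions $F_N$ and $F$ and their gradients vanish at zero, and $\nabla^2F_N(0)=2Y^TY/N$. On $\mathcal E$ we therefore have
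$$\|Y\|\le C\sqrt N,\qquad\sup_{|w|\le4}|F_N(w)-F(w)|\le C\sqrt\eta. \tag{10}$$

Let $\mathcal H_N(W)$ be the negative Hessian of $Q_N$. It maps $X$ to the sum of $W^{-T}X^TW^{-T}$ and the matrix whose $i$th row is the $i$th row of $X$ multiplied by $\nabla^2F_N(w_i)$. On $\mathcal E$, for $\|W-I\|\le1/2$, it follows that
$$\|\mathcal H_N(W)-\mathcal H\|_{F\to F}\le C(\sqrt\eta+\|W-I\|). \tag{11}$$

By (6), (10) and (11), there are constants $r\le1/10$ and $0<\kappa<\beta$ such that, on $\mathcal E$,
$$\kappa I\preceq\mathcal H_N(W)\preceq\beta I\quad\text{on }\mathcal B=\{W:\|W-I\|\le5r\},\qquad 0\preceq\nabla^2F_N\preceq\beta I\quad\text{everywhere}. \tag{12}$$
Set $\mu=1/(2\beta+4)$. Since $\mathcal B$ is convex, the map $W\mapsto W+\mu\nabla Q_N(W)$ is Lipschitz on $\mathcal B$ in the Frobenius norm, with constant $q=1-\mu\kappa<1$.

The following lemma is the main step.

**Lemma 3** With probability at least $1-\pi_L-Ce^{-cN\eta^2/L}$, the event $\mathcal E$ occurs and $Q_N$ has a stationary point $\hat W$ with $\|\hat W-I\|\le C\eta$.

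**Proof** By Lemma 2 and Markov's inequality, the scale arrays in $\Omega$ with $\Pr(\mathcal E\mid\sigma)<3/4$ have probability at most $Ce^{-cN\eta^2/L}$. Fix any other scale array in $\Omega$, so that only $Z$ is random. It suffices to show that the conditional probability that $\mathcal E$ occurs without such a stationary point is at most $e^{-cN\eta^2/L}$. The map $Z\mapsto Y$ is $C\sqrt L$-Lipschitz.

Consider the auxiliary run
$$U_0=I,\qquad U_{k+1}=U_k+\mu\nabla Q_N(U_k),\qquad\Psi_k=\psi(YU_k^T).$$
Let $O_k$ be the off-diagonal part of $U_k$. Define
$$\mathcal G_{-1}=\mathcal E,\qquad\mathcal G_k=\mathcal G_{k-1}\cap\{\|O_k\|\le\eta,\ \|\Psi_k\|\le4\sqrt N\}.$$

*Step 1: the diagonal.* Put $C_2=\frac94(\beta+5)$. We claim that on $\mathcal G_k$ the diagonal entries of $U_0,\dots,U_{k+1}$ are within $C_2\eta$ of one.

Suppose this holds for $U_l$, where $l\le k$. Then
$$\|U_l-I\|\le(C_2+1)\eta\le r. \tag{13}$$
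Put $t=(U_l)_{ii}$ and $\chi(t)=\partial_iF_N(te_i)-1/t$. Deleting $O_l$ changes $U_l^{-1}$ by at most $4\eta$ in norm. It changes the gradient of $F_N$ at the $i$th row by at most $\beta\eta$. Hence $(U_{l+1})_{ii}$ is within $\mu(\beta+4)\eta$ of $t-\mu\chi(t)$.

We have $|\chi(1)|\le\eta$ by (8), and $4/9\le\chi'\le\beta+4$ on $[1/2,3/2]$. Therefore
$$|(U_{l+1})_{ii}-1|\le(1-4\mu/9)|t-1|+\mu(\beta+5)\eta\le C_2\eta .$$
This proves the claim by induction. In particular, $U_{k+1}$ is well defined on $\mathcal G_k$. The recursion and (10) also give $\|U_{k+1}\|\le C$ there.

*Step 2: dependence on the data.* Take two data sets in $\mathcal G_k$, and mark quantities computed from the second by primes. For $l\le k$,
$$N\big[\nabla Q_N(U_l')-\nabla Q_N'(U_l')\big]=\Psi_l'^T(Y'-Y)+\big[\Psi_l'-\psi(YU_l'^T)\big]^TY .$$
The Frobenius norm of the right side is at most
$$\big(4\sqrt N+2\|U_l'\|\,\|Y\|\big)\|Y-Y'\|_F\le C\sqrt N\,\|Y-Y'\|_F .$$
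Both $U_l$ and $U_l'$ lie in $\mathcal B$ by (13). Thus
$$\|U_{l+1}-U_{l+1}'\|_F\le q\|U_l-U_l'\|_F+CN^{-1/2}\|Y-Y'\|_F .$$
Summing the geometric series shows that $U_{k+1}$ is a $C\sqrt{L/N}$-Lipschitz function of $Z$ on $\mathcal G_k$. Next,
$$\|\Psi_{k+1}-\Psi'_{k+1}\|_F\le2\|U_{k+1}'\|\,\|Y-Y'\|_F+2\|Y\|\,\|U_{k+1}-U_{k+1}'\|_F ,$$
so $\Psi_{k+1}$ is $C\sqrt L$-Lipschitz on $\mathcal G_k$. The constants do not depend on $k$. Both statements also hold for $k=-1$.

*Step 3: symmetry.* Let $D$ be a diagonal sign matrix. The substitution $Z\mapsto ZD$ preserves the Gaussian measure. It sends $U_l$ to $DU_lD$ and $\Psi_l$ to $\Psi_lD$, so it preserves each $\mathcal G_k$.

It follows that $E[O_{k+1}\mid\mathcal G_k]=0$ and that $E[\Psi_{k+1}^T\Psi_{k+1}\mid\mathcal G_k]$ is diagonal. The diagonal entries are at most $4N$, because $|\psi|\le2$. For unit vectors $a$ and $b$ we obtain
$$E[a^TO_{k+1}b\mid\mathcal G_k]=0,\qquad E\big[\,|\Psi_{k+1}a|\;\big|\;\mathcal G_k\big]\le2\sqrt N. \tag{14}$$

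*Step 4: concentration.* If $\Pr(\mathcal G)\ge1/2$ and $f$ is $\ell$-Lipschitz on $\mathcal G$, then
$$\Pr\big(\mathcal G\cap\{f>E[f\mid\mathcal G]+2\ell+t\}\big)\le e^{-t^2/(2\ell^2)}. \tag{15}$$
To see this, extend $f$ to an $\ell$-Lipschitz function $\bar f$ on the whole space. The Gaussian Poincaré inequality gives $|E[f\mid\mathcal G]-E\bar f|\le2E|\bar f-E\bar f|\le2\ell$. Gaussian concentration [21, Section 5.4] gives $\Pr(\bar f>E\bar f+t)\le e^{-t^2/(2\ell^2)}$.

Suppose that $\Pr(\mathcal G_k)\ge1/2$. For $a,b\in\mathcal U$, apply (15) to $a^TO_{k+1}b$ with $t=\eta/4$, and to $|\Psi_{k+1}a|$ with $t=\sqrt N/2$. By Step 2, $2\ell\le t$ in both cases when $C_0$ is large. Outside the exceptional events, (14) gives
$$a^TO_{k+1}b\le\eta/2,\qquad|\Psi_{k+1}a|\le3\sqrt N\qquad(a,b\in\mathcal U).$$
The net bounds then give $\|O_{k+1}\|\le\eta$ and $\|\Psi_{k+1}\|\le4\sqrt N$. Hence
$$\Pr(\mathcal G_k\setminus\mathcal G_{k+1})\le81^ne^{-cN\eta^2/L}+9^ne^{-cN/L}\le e^{-cN\eta^2/L}.$$

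Choose $k_0$ with $1\le k_0\le C\log(2n)$ and $q^{k_0}\sqrt n\le1$. Since $N\eta^2/L\ge C_0n$, the sum of $k_0+1$ such failure probabilities is at most $e^{-cN\eta^2/L}\le1/4$, with a smaller $c$. By induction, $\Pr(\mathcal G_k)\ge1/2$ for all $k\le k_0$, and
$$\Pr(\mathcal E\setminus\mathcal G_{k_0})\le e^{-cN\eta^2/L}.$$

*Step 5: the limit.* On $\mathcal G_{k_0}$, (13) gives $\|U_1-U_0\|_F\le C\eta\sqrt n$. As long as the iterates stay in $\mathcal B$,
$$\|U_{k+1}-U_k\|_F\le Cq^k\eta\sqrt n .$$
These increments sum to at most $C\eta$ over $k\ge k_0$, and $\|U_{k_0}-I\|\le C\eta$. The iterates therefore never leave $\mathcal B$. They converge to a stationary point within $C\eta$ of $I$. $\blacksquare$

**Proof of Theorem 1** We work on the event of Lemma 3, with $\|\hat W-I\|\le C\eta\le r$.

*(a)* Stationarity means that $\nabla F_N(\hat w_i)=\hat W^{-1}e_i$ for every $i$. Define
$$\hat M=\hat W^{-1}\operatorname{diag}\big(e^{2F_N(\hat w_i)}\big)\hat W^{-T},\qquad J_N(w)=F_N(w)-\tfrac12\log w^T\hat Mw .$$
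Direct substitution gives $J_N(\hat w_i)=0$ and $\nabla J_N(\hat w_i)=0$. Lemma 3 and (10) give $\|\hat M-M\|\le C\sqrt\eta$. We show that $J_N(w)>0$ for every nonzero $w$ other than the vectors $\pm\hat w_i$.

For $|w-e_i|\le1/2$, (8) implies
$$\|\nabla^2J_N(w)-\nabla^2J(e_i)\|\le C(\sqrt\eta+|w-e_i|).$$
Since $\nabla^2J(e_i)\succeq cI$, the function $J_N$ is strictly convex on a ball about $e_i$ of constant radius $r'<1/2$. This ball contains $\hat w_i$, so $J_N$ is positive on the rest of it. By evenness, the same holds about $-e_i$.

At all other points with $0<|w|\le4$, Lemma 1 and (10) give
$$J_N(w)\ge J(w)-C\sqrt\eta\ge cr'^2-C\sqrt\eta>0 .$$

Finally, let $|w|=4$ and $t\ge1$. We have $\hat M\succeq I/2$, so $F_N(w)>\frac12\log8>1$. Convexity gives $F_N(tw)\ge tF_N(w)\ge F_N(w)+\log t$. Hence $J_N(tw)\ge J_N(w)>0$.

Hadamard's inequality for $W\hat MW^T$ now yields, for every nonsingular $W$,
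$$Q_N(W)\le-\tfrac12\log\det\hat M-\sum_iJ_N(w_i)=Q_N(\hat W)-\sum_iJ_N(w_i).$$
Thus $\hat W$ is a global maximizer, and each row of any other maximizer is one of the vectors $\pm\hat w_i$. Nonsingularity forces that maximizer to be of the form $P\hat W$.

*(b)* If $\|V-I\|\le3r$, then $\|VW_0-I\|\le3r(1+r)+r\le5r$. By (12), the negative Hessian of $V\mapsto Q_N(VW_0)$ on this convex set lies between $\kappa I/2$ and $2\beta I$. The stationary point $\hat V=\hat WW_0^{-1}$ belongs to the set, because $\|\hat V-I\|\le2r/(1-r)\le3r$.

The gradient step therefore reduces the Frobenius distance to $\hat V$ by the factor $1-\mu\kappa/2$, and the projection does not increase it. Multiplying by $W_0$ gives the stated bound, since $\|W_0\|\,\|W_0^{-1}\|\le2$.

If $\|W_0-\hat W\|_F\le r$, then $\|I-\hat V\|_F\le3r/2$. Every gradient step then lands within $3r/2$ of $\hat V$, and hence within $3r$ of $I$. No clipping occurs.

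*(c)* Let $\bar{\mathcal H}$ be the average of $\mathcal H_N$ over the segment from $I$ to $\hat W$. Since $\nabla Q_N(I)=\xi$, we have $\bar{\mathcal H}(\hat W-I)=\xi=\mathcal H\Delta$. Thus
$$\hat W-I-\Delta=\bar{\mathcal H}^{-1}(\mathcal H-\bar{\mathcal H})\Delta ,$$
and (11) and (12) give the first assertion.

On the same segment, the negative Hessian of $Q$ is within $C\eta$ of $\mathcal H$. Also $\nabla Q(I)=0$. Taylor's formula and (6) give the second assertion. $\blacksquare$

**Proof of Theorem 2** Put $\epsilon=\sqrt{n/N}$, $R=F_N-F$, and
$$S(w_0,t)=\sup_{|w-w_0|\le t}|R(w)-R(w_0)| .$$
Let $\varepsilon_m$ be independent random signs. The function $\rho$ is $2$-Lipschitz, so symmetrization and the contraction principle [22, Lemma 6.3 and Theorem 4.12] give
$$ES(w_0,t)^4\le Ct^4\,E\Big|\frac1N\sum_m\varepsilon_my_m\Big|^4\le\frac{Ct^4}{N^4}E\|Y\|_F^4\le Ct^4\epsilon^4. \tag{16}$$

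*Localization.* By (16), $S(0,4)\le1/3$ with probability at least $1-\delta/2$. On this event, Lemma 1 gives $F_N(w)\ge\log4-1/3>1$ for $|w|=4$. By convexity, $F_N(w)>|w|/4$ for $|w|\ge4$. Since $Q_N(W)\le\sum_i(\log|w_i|-F_N(w_i))$, the maximum of $Q_N$ is attained.

At a maximizer, $F_N(\hat w_i)\le\hat w_i^T\nabla F_N(\hat w_i)=1$. Hence $|\hat w_i|<4$ for all $i$.

*Quadratic growth.* We claim that if all rows of $W$ have norm at most $4$, then
$$Q(I)-Q(W)\ge c_1\min_P\|PW-I\|_F^2 \tag{17}$$
for a constant $c_1>0$.

By Lemma 1, the sum in (5) is at least $c\sum_id(w_i)^2$. Call a row *close* if $d(w_i)\le d_0$, and assign it to its nearest axis. Choose the absolute constant $d_0$ so small that any two close rows assigned to the same axis have $|\Gamma_{ik}|\ge1/2$.

Suppose that axis $j$ receives $n_j$ close rows. These rows contain at least $(n_j-1)_+/2$ disjoint pairs, and each pair gives a principal $2\times2$ minor of $\Gamma$ that is at most $3/4$. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. It gives
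$$-\log\det\Gamma\ge c\sum_j(n_j-1)_+ .$$
The number of rows that are not close is at most $d_0^{-2}\sum_id(w_i)^2$.

Match one close row to each occupied axis, at cost $d(w_i)^2$. Match the remaining rows to the remaining axes arbitrarily, at cost at most $25$ each. By (5), the total cost is at most $C(Q(I)-Q(W))$. This proves (17).

*Comparison.* Put
$$T_i=\sup_w\Big\{|R(w)-R(e_i)|-\frac{c_1}2|w-e_i|^2\Big\}\ge0 .$$
Splitting the supremum into dyadic shells gives
$$T_i\le S(e_i,\epsilon)+\sum_{k\ge1}\Big(S(e_i,2^k\epsilon)-\frac{c_1}84^k\epsilon^2\Big)_+ .$$
By (16) and the inequality $(S-a)_+\le S^4/a^3$,
$$ET_i\le C\epsilon^2\sum_{k\ge0}4^{-k}\le C\epsilon^2 .$$
Hence $\sum_iT_i\le Cn^2/(\delta N)$ with probability at least $1-\delta/2$.

Take any maximizer $\hat W$, and choose its row order and signs to attain the minimum in (17). Since $Q_N(\hat W)\ge Q_N(I)$,
$$c_1\|\hat W-I\|_F^2\le Q(I)-Q(\hat W)\le\sum_i[R(e_i)-R(\hat w_i)]\le\sum_iT_i+\frac{c_1}2\|\hat W-I\|_F^2 .$$
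It follows that $c_1\|\hat W-I\|_F^2\le Q(I)-Q(\hat W)\le2\sum_iT_i$, which proves the theorem. $\blacksquare$
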